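# Anchored Bootstrapping Learns Entropic Optimal Transport, Plain Bootstrapping Can Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that predicts entropic optimal transport (OT) potentials can be trained without labels, by regressing its output on the result of $k$ Sinkhorn iterations started from that output. We show that such training can fail even when the model contains the true potential. For $k\ge2$, no other loss on the same target repairs this on all problems.

We then give an *anchored* target, which also costs $k$ iterations and always points towards the solution. Consider a linear model with normalized features that contains the true potentials at parameter distance $R$ from its initialization. Over any sequence of problems with regularization $\epsilon$, the duality gaps of the returned solutions sum to at most $4R^2/(\epsilon(k+1))$. This is optimal up to a constant among methods that refine one prediction by $k$ Sinkhorn iterations and averaging, even if they train on exact labels.

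Finally, for every smooth cost on a compact Euclidean domain and every fixed $\epsilon>0$, one explicit, infinitely wide linear model contains the exact solution operator. Its norm is finite, but we do not estimate it. If a fixed fraction of the training problems comes from a distribution of full support, anchored training converges almost surely to this operator, up to additive constants and uniformly over all pairs of probability measures.

## 1. Introduction

Many applications solve the entropic OT problem

$$\mathrm{OT}_\epsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\ \langle C,\pi\rangle+\epsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu) \tag{1}$$

for a long sequence of marginals. It is then natural to learn an initialization for the Sinkhorn algorithm (Cuturi, 2013) from earlier problems. Exact labels are expensive, since each one requires solving (1).

Geuter et al. (2025) avoid labels in their Universal Neural Optimal Transport (UNOT) method. A neural operator is regressed on the outcome of a few Sinkhorn iterations started from its own prediction, and an adversarial generator supplies the measures. Their Proposition 5 shows that a small bootstrapping loss implies a small error, with a constant that depends on the Gibbs kernel and the resolution.

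The target is not differentiated, however, so training is not a descent method for that loss. This leaves a basic question open: can a fixed number of Sinkhorn iterations per problem teach a model the solution of *all* OT problems, and how fast?

**We prove the following.**

- The UNOT update can drive a nearly exact linear model to a wrong solution. For smooth kernel models it can fail to converge at all (Theorem 1).
- For $k\ge2$, the prediction, the $k$-step target and the marginal weights do not in general determine any direction of improvement (Theorem 2).
- Anchoring the iterations at the prediction gives such a direction for every $k$, cost, $\epsilon$ and resolution (Theorem 3).
- Training with this direction satisfies an oracle inequality against every generator (Theorem 4). For linear models that contain the solution, the total error is finite and proportional to $1/k$ (Corollary 5). With the same kind of refinement, exact labels cannot improve this worst-case rate (Proposition 6).
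- For smooth costs and fixed $\epsilon$, an explicit kernel model learns the entire solution operator under a coverage condition on the generator (Theorem 7).

All proofs are in Appendix A.

## 2. Background

**Notation.** Logarithms and quotients of vectors are taken entrywise. We write $\operatorname{osc}(v)=\max v-\min v$, and $Zv$ for $v$ minus its mean entry. If the entries of $d$ sum to zero, then $|\langle d,v\rangle|\le\frac12\|d\|_1\operatorname{osc}(v)$. A *problem* $P$ consists of strictly positive probability vectors $\mu,\nu$ and a finite cost matrix $C$.

### 2.1. Optimal Transport

A potential $g\in\mathbb R^n$ defines

$$f_g(i)=-\epsilon\log\sum_j\nu_je^{(g_j-C_{ij})/\epsilon},\qquad \pi_g(i,j)=\mu_i\nu_je^{(f_g(i)+g_j-C_{ij})/\epsilon}.$$

The first marginal of $\pi_g$ is $\mu$. We call the second one $\nu_g$. The *duality gap* is

$$\Delta(g)=\mathrm{OT}_\epsilon(\mu,\nu)-\langle f_g,\mu\rangle-\langle g,\nu\rangle .$$

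It is convex, with gradient $\nu_g-\nu$. It vanishes exactly at the optimal potential $g^*$, which is unique up to a constant. With $\pi^*=\pi_{g^*}$ we have $\Delta(g)=\epsilon\,\mathrm{KL}(\pi^*\|\pi_g)$. The gap therefore controls both the transport cost and the plan.

### 2.2. The Sinkhorn Algorithm

One Sinkhorn iteration is the map

$$\tau g=g-\epsilon\log(\nu_g/\nu).$$

It is a strict contraction for $\operatorname{osc}$, although the factor can be exponentially close to one in $1/\epsilon$ (Franklin & Lorenz, 1989). The same holds for general measures and a continuous cost on a compact space (Chen et al., 2016). In that setting, the integral form of $\tau$ defines $g^*$ on the whole space.

### 2.3. Bootstrapping Dual Potentials

Let $g=S_\phi(P)$ be the prediction of a model, and let $J$ be its Jacobian in $\phi$. UNOT uses the loss $\frac12\|g-Z\tau^kg\|_2^2$ with the target held fixed. On a single problem, and in the limit of small steps, training follows

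$$\dot\phi=-J^\top(g-Z\tau^kg). \tag{2}$$

We call this *plain bootstrapping*. The potentials of Geuter et al. differ from ours by the known offset $\epsilon\log\nu$, which affects none of our statements.

## 3. Limits of Plain Bootstrapping

### 3.1. Failure of the Training Dynamics

**Theorem 1.** *Let $k\ge1$ and $c(x,y)=(x-y)^2$.*

*(a) Let $\epsilon\le1/(30k)$. Let $\mu$ be uniform on $\{-1,1\}$ and $\nu$ uniform on $\{-3,-1,1,3\}$. Consider the model $g_\phi=g^*+\phi\,(-3,-3,2,4)$ with $\phi\in\mathbb R$. Every solution of (2) with $\phi(0)\ge6k\epsilon$ satisfies, at all sufficiently large times,*

$$\phi\ge0.7\qquad\text{and}\qquad\Delta(\tau^kg_\phi)\ge1/7 .$$

*(b) Let $\kappa$ be an even, $C^1$, strictly positive definite kernel on an interval around $0$. There are $\epsilon>0$ and a problem with four target points $y_j$ such that, for $\Theta_{ij}=\kappa(y_i-y_j)$, the flow*

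$$\dot g=-\Theta(g-Z\tau^kg)$$

*fails to converge for Lebesgue-almost every initial prediction.*

In (a), the default initialization $g=0$ solves the problem in one iteration, by symmetry. Training thus produces a warm start that is worse than none. The marginals are uniform, so weighting the loss by $\nu$ would not help.

The flow in (b) is (2) for a linear model with $JJ^\top=\Theta$. Such a model can fit every vector, so overparametrization does not help either.

### 3.2. No Loss Repairs the Target

One might hope to keep the target and change the loss. For $k=1$ this works, because $g-\tau g$ determines $\nabla\Delta(g)=\nu_g-\nu$. Following that gradient is the Meta OT method of Amos et al. (2023). From the second iteration on, this information can be lost.

**Theorem 2.** *For every $k\ge2$ and $\epsilon>0$, there are $n$ and a nonconstant $r\in\mathbb R^n$ with the following property. For every $g\in\mathbb R^n$ and every nonconstant $d\in\mathbb R^n$, there is a problem with uniform marginals on $n$ points of $\mathbb R^{n+1}$ and squared Euclidean cost such that*

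$$\tau^kg=g-r\qquad\text{and}\qquad\langle d,Z(g-g^*)\rangle<0 .$$

Take any rule that computes an update $-d$ from $g$, $\tau^kg$ and the weight vectors $\mu,\nu$. No regularity is assumed. Present it with $g$, $g-r$ and uniform weights.

If it returns a constant $d$, it leaves a wrong plan unchanged. Otherwise, on the problem given by the theorem, it moves $g$ away from $g^*$. In both cases, the linear model $g+(\phi-1)Z(g-g^*)$ is exact at $\phi=0$, and the update at $\phi=1$ does not decrease $\phi$.

## 4. Anchored Bootstrapping

### 4.1. The Anchored Target

We pull each iterate back towards the prediction $g$:

$$z_1=g,\qquad z_l=\frac{2}{l+1}\,g+\frac{l-1}{l+1}\,\tau z_{l-1}\quad(2\le l\le k). \tag{3}$$

The returned solution is $\hat z=\tau z_k$, so exactly $k$ Sinkhorn iterations are used. These iterations also produce the marginals $\nu_{z_l}$. With $W_l=l(l+1)/2$, define

$$d=\frac1{W_k}\sum_{l=1}^k l\,(\nu_{z_l}-\nu),\qquad \mathrm{Res}=\frac1{W_k}\sum_{l=1}^kW_l\,\mathrm{KL}(\nu\|\nu_{z_l}). \tag{4}$$

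Neither quantity requires the solution.

**Theorem 3.** *For every problem, all $\epsilon>0$ and $k\ge1$, and all $g,a\in\mathbb R^n$,*

$$\langle d,g-a\rangle\ \ge\ \Delta(\hat z)-\Delta(a)+\epsilon\,\mathrm{Res},\qquad \mathrm{Res}\ \ge\ \frac{k+1}{8}\|d\|_1^2 .$$

Taking $a=g^*$ gives $\langle d,g-g^*\rangle>0$ whenever $g$ is not optimal. This is the property that Theorem 2 rules out for the plain target. The second inequality permits steps of length proportional to $k$, which is how the extra iterations speed up learning.

### 4.2. Training Algorithm

**Algorithm 1 (Anchored bootstrapping).** For $t=1,2,\dots$:

1. Receive a problem $P_t$ and predict $g_t=S_{\phi_t}(P_t)$.
2. Run (3) from $g_t$, compute $d_t$ from (4), and return $\hat z_t$.
3. Set $\phi_{t+1}=\phi_t-\frac{\epsilon(k+1)}8J_t^\top d_t$.

Step 3 is again a bootstrapping step. It uses the loss $\frac12\sum_j\nu_j(g_j-\hat g_j)^2$, the frozen target $\hat g=g-\frac{\epsilon(k+1)}2\,d/\nu$, and the learning rate $1/4$.

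We measure a competing prediction $g$ by

$$E(g)=\inf_a\Big\{\Delta(a)+\frac{2\operatorname{osc}(g-a)^2}{\epsilon(k+1)}\Big\}.$$

Clearly $E(g)\le\Delta(g)$. The choice $a=\tau^kg$ gives

$$E(g)\le\Delta(\tau^kg)+\frac{4\|g-Z\tau^kg\|_2^2}{\epsilon(k+1)} .$$

So $E$ is small for every good warm start with a small UNOT loss.

**Theorem 4.** *Let $S_\phi$ be differentiable in a Hilbert space parameter $\phi$, and suppose that every row of every $J_t$ has norm at most $1$. The problems may have arbitrary sizes and costs, and $P_t$ may depend on $\phi_t$. For every $T$ and every parameter $\phi^\circ$,*

$$\sum_{t=1}^T\Big(\Delta_t(\hat z_t)+\frac\epsilon4\mathrm{Res}_t\Big)\le\frac{4\|\phi_1-\phi^\circ\|^2}{\epsilon(k+1)}+\sum_{t=1}^TE_t(g_t^\circ), \tag{5}$$

*where $g^\circ_t=g_t+J_t(\phi^\circ-\phi_t)$. If the model is affine in $\phi$, then $g_t^\circ=S_{\phi^\circ}(P_t)$.*

**Corollary 5.** *Suppose also that $S_{\phi^\circ}(P_t)$ is optimal for every $t$, and let $R=\|\phi_1-\phi^\circ\|$.*

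*(a) If the model is affine, then $\|\phi_t-\phi^\circ\|\le R$ for all $t$. For all $T$, the left side of (5) is at most $4R^2/(\epsilon(k+1))$.*

*(b) If each output has an $L$-Lipschitz gradient in $\phi$, the left side of (5) is at most $8R^2/(\epsilon(k+1))$ for $T\le1/(2L^2R^2)$.*

For a single problem, the standard bound on the gap after $k$ iterations has order $\operatorname{osc}(g-g^*)^2/(\epsilon k)$ (Dvurechensky et al., 2018). Part (a) gives a bound of the same form for the *sum* over infinitely many problems.

### 4.3. Exact Labels Do Not Improve the Rate

A *$k$-step refinement* of $g$ is any vector obtained from $g$ by convex combinations and at most $k$ applications of $\tau$. Both $\tau^kg$ and $\hat z$ are examples.

**Proposition 6.** *Let $R,\epsilon>0$, $k\ge1$ and $T\ge R^2/\epsilon^2$. There is a linear model, with Jacobian rows of norm $1$, for which the following holds. Let a learner choose $\phi_t$ before seeing $P_t$, with access to the exact solutions of all earlier problems. Let it return a $k$-step refinement $\tilde z_t$ of $S_{\phi_t}(P_t)$. Then a generator can choose problems with quadratic cost, all solved exactly by one parameter of norm $R$, such that*

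$$\sum_{t=1}^T\Delta_t(\tilde z_t)\ge\frac{R^2}{30\,\epsilon(k+1)} .$$

The restriction to one prediction per problem matters. If an affine model is updated and evaluated again after every Sinkhorn iteration, Nesterov acceleration lowers the total gap in Corollary 5(a) to $2R^2/(\epsilon k(k+1))$; see Appendix A.4. This variant costs $k$ model updates per problem.

### 4.4. Learning the Universal Solver

It remains to find a model that contains the solution. Let $\mathcal X\subset\mathbb R^N$ be compact, and place it inside a fundamental cube of a flat torus $\mathbb T$. Let $e_1,e_2,\dots$ be the nonconstant sine and cosine modes of $\mathbb T$, ordered by frequency. Encode $P=(\mu,\nu)\in\mathcal P(\mathcal X)^2$ by

$$m(P)=\Big(\int e_1\,d\mu,\int e_1\,d\nu,\int e_2\,d\mu,\dots\Big)\in Q:=[-1,1]^{\mathbb N}.$$

Let $H$ be the Sobolev space $H^{3N}(\mathbb T)$. A parameter is a family $\phi_A\in L^2([-1,1]^A;H)$, indexed by the finite sets $A\subset\mathbb N$, with $\|\phi\|^2=\sum_A\|\phi_A\|^2<\infty$. Set

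$$S_\phi(P)=c_0\sum_A\Big(\prod_{j\in A}\frac1j\Big)\int_0^{m_A(P)}\phi_A(s)\,ds . \tag{6}$$

The integral is oriented and runs over the box with corners $0$ and $(m_j)_{j\in A}$.

Since $\prod_j(1+j^{-2})<\infty$, we can write $S_\phi(P)(y)=\langle\phi,\Phi(P,y)\rangle$. Here $\Phi$ is norm-continuous when measures carry the weak topology. We choose $c_0>0$ so that $\|\Phi\|\le1$.

Thus (6) is an infinitely wide operator network with frozen features of the Fourier coefficients. It depends neither on the cost nor on $\epsilon$, and it accepts every resolution.

**Theorem 7.** *Let $c$ be the restriction to $\mathcal X^2$ of a $C^\infty$ function, and let $\epsilon>0$. There is a parameter $\phi^*$, of finite norm $R$, such that $S_{\phi^*}(P)=g_P^*$ for every $P\in\mathcal P(\mathcal X)^2$. Run Algorithm 1 from $\phi_1=0$, with any fixed $k\ge1$, on finitely supported problems.*

*(a) For every generator, $\sum_{t=1}^\infty\Delta_t(\hat z_t)\le4R^2/(\epsilon(k+1))$.*

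*(b) Let $\Lambda$ be a law on finitely supported pairs whose topological support is $\mathcal P(\mathcal X)^2$. Suppose that the conditional law of $P_t$ given the past dominates $p\Lambda$ for a fixed $p>0$. Then, almost surely,*

$$\sup_{P\in\mathcal P(\mathcal X)^2}\operatorname{osc}_{\mathcal X}\big(S_{\phi_t}(P)-g_P^*\big)\longrightarrow0 .$$

*(c) Suppose instead that each $P_t$ attains at least a fraction $\gamma>0$ of the supremum of $\mathrm{Res}$ for the current model. Then for every $T$ there is $t\le T$ such that, on every finitely supported problem, the iterates (3) started from $S_{\phi_t}(P)$ satisfy*

$$\min_{l\le k}\|\nu_{z_l}-\nu\|_1\le\frac{10R}{\epsilon(k+1)\sqrt{\gamma T}} .$$

In (b), the remaining fraction $1-p$ of the problems may be adversarial. In (c), the generator maximizes a computable residual, as it does in UNOT.

On a single problem, the tangent kernel of (6) is a multiple of the Sobolev kernel. Hence Theorem 1(b) applies to this same model whenever $\mathcal X$ contains a segment.

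For costs that are only continuous, such as the Euclidean and spherical distances, we obtain a weaker conclusion: $\frac1T\sum_{t\le T}\Delta_t(\hat z_t)\to0$ for every generator (Appendix A.6).

## 5. Related Work

**Initializing Sinkhorn.** The bootstrapping loss and the adversarial setup come from Geuter et al. (2025). For $k=1$, our update is the dual gradient step of Amos et al. (2023). Thornton & Cuturi (2023) construct initializations without training. Gödeke & Fernsel (2025) discuss the approximation of transport operators by encoder-decoder models. Dinitz et al. (2021) and Khodak et al. (2022) prove learning guarantees for warm starts of matching algorithms, using exact dual solutions as labels.

**Bootstrapping and stopped gradients.** Temporal-difference learning can diverge under function approximation (Baird, 1995; Tsitsiklis & Van Roy, 1997). Theorem 1(b) adapts the weighting mismatch behind those examples. Theorems 1(a) and 2 have uniform weights and rest on the nonlinearity of $\tau$. Recent general analyses of such updates include Shen et al. (2026) and van der Werf et al. (2026).

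**Anchoring.** Iterations of the form (3) go back to Halpern (1967), and Lee & Ryu (2023) use anchoring in value iteration. Our telescoping argument is the coupling argument of accelerated methods (Allen-Zhu & Orecchia, 2017), with the mirror iterate frozen at the prediction. Guminov et al. (2021) apply such methods to Sinkhorn in Euclidean geometry. The use of data processing as a smoothness property follows Léger (2021). Denevi et al. (2019) learn a bias for stochastic gradient descent from inexact inner solutions. Given Theorem 3, the proof of Theorem 4 is the usual online gradient argument.

**Regularity of the solution operator.** Carlier et al. (2022) study the Schrödinger map through the implicit function theorem. The space behind (6) is a weighted tensor space in the sense of Sloan & Woźniakowski (1998). Bounding such norms through holomorphy is a technique from parametric PDEs (Dick et al., 2016).

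## 6. Discussion

A small bootstrapping loss certifies a prediction, but following the plain target need not reduce the error. The anchored target costs the same number of Sinkhorn iterations and comes with a global guarantee. For the model (6), this gives a complete argument from label-free training to a solver for all measures.

The results have limits. We do not bound $R$ in Theorem 7, and we expect it to grow quickly as $\epsilon\to0$. We count Sinkhorn iterations and model updates, but not the cost of evaluating the model. For networks whose features move, Corollary 5(b) covers only a finite horizon. The counterexamples are worst-case statements and do not contradict the empirical success of UNOT. We have not run experiments.

## Appendix A. Proofs

We often work with the error $u=g-g^*$. Put $H_i=\sum_j\pi^*(j|i)e^{u_j/\epsilon}$. Then $\pi_g(i,j)=\pi^*_{ij}e^{u_j/\epsilon}/H_i$, and so

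$$(\tau g-g^*)_j=-\epsilon\log\sum_i\frac{\pi^*(i|j)}{H_i},\qquad\Delta(g)=\epsilon\sum_i\mu_i\log H_i-\langle\nu,u\rangle. \tag{7}$$

One special case is used twice. Let $\pi^*=\frac14\begin{pmatrix}1+\beta&1-\beta\\1-\beta&1+\beta\end{pmatrix}$ with $0<\beta<1$, and let $u=(v,-v)$. By (7), the next error is $(v',-v')$ plus a constant, where

$$\tanh\frac{v'}\epsilon=\beta^2\tanh\frac v\epsilon,\qquad\Delta(g)=\frac\epsilon2\log\Big(1+(1-\beta^2)\sinh^2\frac v\epsilon\Big). \tag{8}$$

### A.1. Proof of Theorem 1

Let $\sigma(x)=1/(1+e^{-x})$. If $\mu$ is uniform on $\{\pm x_0\}$ and $\nu$ is symmetric, then $\pi^*(\pm x_0|y)=\sigma(\pm4x_0y/\epsilon)$.

**(a)** Here $x_0=1$ and $H_\pm=\frac12\sum_y\sigma(\pm4y/\epsilon)e^{u(y)/\epsilon}$. By (7), the error after one iteration is, up to a constant,

$$V_s(y)=\epsilon\log\cosh\frac{2y}\epsilon-\epsilon\log\cosh\frac{2y-s}\epsilon,\qquad s=\frac\epsilon2\log\frac{H_+}{H_-}\le6 .$$

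Let $\psi=(-3,-3,2,4)$. Let $s_l$ be the value of $s$ after $l$ iterations started from $u=\phi\psi$, where $\phi\ge0$. At the first iteration,

$$H_+\ge\tfrac14e^{4\phi/\epsilon},\qquad H_-\le2e^{\max(-3\phi,\,2\phi-4,\,4\phi-12)/\epsilon}.$$

Therefore $s_1\ge\min(3.5\phi,\phi+2,6)-1.04\epsilon$.

For $u=V_s$ we find

$$H_+=2qe^{s/\epsilon},\qquad H_-=2(1-q)e^{-s/\epsilon},\qquad q=\tfrac14\sum_y\sigma\big((4y-2s)/\epsilon\big).$$

If $0\le s\le6$, then $\frac18\le q\le\frac12$. The next value $s+\frac\epsilon2\log\frac q{1-q}$ therefore lies in $[s-\epsilon,s]$. By induction, for $\phi\ge6k\epsilon$,

$$0\le\min(3.5\phi,\phi+2,6)-1.04k\epsilon\le s_k\le6. \tag{9}$$

For $0\le s\le6$, the vector $V_s$ is entrywise within $\epsilon\log2$ of $(-s,-s,\min(s,4-s),s)$. Hence

$$\langle\psi,V_s\rangle\ge\min(12s,8s+8)-8.4\epsilon .$$

The vector $\psi$ has zero sum and $\|\psi\|_2^2=38$, so (2) reads $\dot\phi=\langle\psi,V_{s_k}\rangle-38\phi$. For $6k\epsilon\le\phi\le0.7$, (9) gives

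$$\dot\phi\ge\min(4\phi,8-10\phi)-21k\epsilon\ge3k\epsilon .$$

Thus $\phi$ enters $[0.7,\infty)$ in finite time and stays there. From then on, $s_k\ge2.4$ by (9). With $q$ evaluated at $s_k$, (7) gives

$$\Delta(\tau^kg_\phi)=\tfrac\epsilon2\log\big(4q(1-q)\big)-\langle\nu,V_{s_k}\rangle\ge\tfrac{s_k-2}2-\epsilon\big(\tfrac12\log\tfrac{16}7+\log2\big)>\tfrac17 .$$

**(b)** Strict positive definiteness gives $\kappa(y)<\kappa(0)$ for small $y\ne0$. So there are arbitrarily small $b>0$ with $\kappa'(b)<0$. Fix one. Since $\kappa'(0)=0$, a small enough $a\in(0,b)$ satisfies

$$\lambda:=\kappa(0)-\kappa(2a)-\kappa(b-a)+\kappa(b+a)=2a\kappa'(b)+o(a)<0 .$$

Take $x_0=b$, $\nu(\pm a)=p/2$ and $\nu(\pm b)=(1-p)/2$. The matrix $\Theta$ is invertible and $\tau$ is a strict contraction, so $Zg^*$ is the only equilibrium.

The Jacobian of the vector field there is $-\Theta(I-ZM^k)$, where $M(y,y')=\sum_x\pi^*(x|y)\pi^*(y'|x)$. It preserves the odd vectors, on which we use the coordinates $(u_a,u_b)$.

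As $\epsilon\to0$, the operator $M$ tends to $\nu$-averaging on each half-line. If we then let $p\to0$, the restriction of $I-ZM^k$ tends to $(u_a,u_b)\mapsto(u_a-u_b,0)$. The product of $\Theta$ with this map has eigenvalues $0$ and $\lambda$. For suitable small $p$ and $\epsilon$, the Jacobian therefore has a positive eigenvalue.

For a $C^1$ diffeomorphism, the points converging to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2019). Apply this to the time-one map of the flow. A convergent trajectory must converge to the equilibrium, which proves the claim. ∎

### A.2. Proof of Theorem 2

We first take $\epsilon=1$ and construct plans $\pi^*$ and errors $u$.

**Step 1: many two-point problems share one residual.** For $p,\beta\in(0,1)$, let $w=(p,1-p)$ and

$$\pi^{p,\beta}=\beta\operatorname{diag}(w)+(1-\beta)\,w\otimes w .$$

Let $\rho(p,\beta,v)\in\mathbb R^2$ be the residual $g-\tau^kg$ for this plan and the error $(v,-v)$. It is an analytic function.

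At $p=\frac12$, write $\rho=(B+A,B-A)$ and $\lambda=\beta^2$. Let $v_0=v,v_1,\dots$ follow (8). Each one-step residual $r'$ satisfies $\langle\nu,e^{r'}\rangle=1$. Hence

$$A=v-v_k=a(\lambda)v+O(v^3),\qquad B=-\sum_{l=0}^{k-1}\log\cosh(v_l-v_{l+1})=b(\lambda)v^2+O(v^4),$$

where $a=1-\lambda^k$ and $b=-\frac12(1-\lambda)^2\sum_{l<k}\lambda^{2l}$. The Jacobian determinant of $(A,B)$ in $(v,\lambda)$ is $v^2a^3(b/a^2)'+O(v^4)$. Moreover,

$$\frac b{a^2}=-\frac12\,\frac{\sum_{l<k}\lambda^{2l}}{\big(\sum_{l<k}\lambda^l\big)^2}$$

has the limits $-\frac12$ at $\lambda=0$ and $-\frac1{2k}$ at $\lambda=1$. As $k\ge2$, it is not constant.

So there is $(\beta_0,v_0)$ at which both the determinant and $A$ are nonzero. Put $(r_+,r_-)=\rho(\frac12,\beta_0,v_0)$. By the implicit function theorem, for every $p$ in an interval $I$ around $\frac12$ there are $\beta(p),v(p)$ with $\rho=(r_+,r_-)$ and with an invertible Jacobian in $(\beta,v)$.

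**Step 2: hidden blocks.** Let $n=4q$. Label half of the indices $+$ and half $-$, and set $r_j=r_\pm$ accordingly. This vector is nonconstant.

Call a set $S$ of indices *admissible* if the proportions of $+$ labels in $S$ and in its complement both lie in $I$. For large $q$, every set with $q$ labels of each sign is admissible, and it stays admissible when one index is added. The indicators of admissible sets therefore span $\mathbb R^n$. Since $Zd\neq0$, some admissible $S$ has $\langle Zd,1_S\rangle\ne0$.

Define a block-diagonal plan $\pi^0$ with uniform marginals, as follows. On $S\times S$, use $\pi^{p_1,\beta_1}$, where $p_1$ is the proportion of $+$ labels in $S$. Scale it to mass $|S|/n$ and spread it uniformly within the label classes. Use $\pi^{p_2,\beta_2}$ in the same way on the complement.

Let $u=s\pm v_1$ on $S$ and $u=\pm v_2$ off $S$. For $(\beta_i,v_i)=(\beta(p_i),v(p_i))$, formula (7) gives the $k$-step residual $r$, whatever the value of $s$. Fix $s$ so that $\langle Zd,u\rangle<0$.

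**Step 3: a positive plan.** Replace $\pi^0$ by $\pi^*=(1-\delta)\pi^0+\delta/n^2$. The residual remains constant on each of the four classes. Its four values are smooth in $(\beta_1,v_1,\beta_2,v_2,\delta)$, and at $\delta=0$ the Jacobian in the first four variables is invertible. For small $\delta>0$, we can therefore adjust these variables so that the residual is exactly $r$, while keeping $\langle Zd,u\rangle<0$.

**Step 4: the cost.** For general $\epsilon$, replace $r$ by $\epsilon r$. Set $g^*=g-\epsilon u$ and $C_{ij}=g^*_j-\epsilon\log(n^2\pi^*_{ij})$. Then $g^*$ and $\pi^*$ are optimal for $C$.

Let $y_j$ be the $j$-th unit vector of $\mathbb R^{n+1}$, and let $x_i=(-C_{i1}/2,\dots,-C_{in}/2,i)$. Then $\|x_i-y_j\|^2$ differs from $C_{ij}$ by a function of $i$ only. This changes neither $\tau$ nor $g^*$. ∎

### A.3. Proof of Theorem 3

Integrating $\epsilon\log(\pi_a/\pi_b)=f_a-f_b+a-b$ against $\pi_a$ gives

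$$\langle\nu_a-\nu,a-b\rangle=\Delta(a)-\Delta(b)+\epsilon\,\mathrm{KL}(\pi_a\|\pi_b).$$

The definition of $\tau$ gives

$$\langle\nu_a-\nu,b-\tau b\rangle=\epsilon\big[\mathrm{KL}(\nu_a\|\nu)-\mathrm{KL}(\nu_a\|\nu_b)+\mathrm{KL}(\nu\|\nu_b)\big].$$

Add the two identities. Data processing gives $\mathrm{KL}(\pi_a\|\pi_b)\ge\mathrm{KL}(\nu_a\|\nu_b)$. Hence, for all $a,b$,

$$\langle\nu_a-\nu,a-\tau b\rangle\ge\Delta(a)-\Delta(b)+\epsilon\,\mathrm{KL}(\nu\|\nu_b). \tag{10}$$

Write $d_l=\nu_{z_l}-\nu$, $\Delta_l=\Delta(z_l)$ and $K_l=\mathrm{KL}(\nu\|\nu_{z_l})$. Terms with the factor $W_0=0$ are omitted below. The recursion (3) says that

$$l(g-z_l)=W_{l-1}(z_l-\tau z_{l-1}).$$

By (10) and the convexity of $\Delta$,

$$\begin{aligned}l\langle d_l,g-a\rangle&=W_{l-1}\langle d_l,z_l-\tau z_{l-1}\rangle+l\langle d_l,z_l-a\rangle\\&\ge W_l\Delta_l-W_{l-1}\Delta_{l-1}+\epsilon W_{l-1}K_{l-1}-l\,\Delta(a).\end{aligned} \tag{11}$$

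Applying (10) to the pair $(\tau z_k,z_k)$ gives $\Delta_k\ge\Delta(\hat z)+\epsilon K_k$. Summing (11) over $l$ and dividing by $W_k$ now proves the first inequality.

Pinsker's inequality gives $\|d_l\|_1^2\le2K_l$. By Cauchy–Schwarz,

$$W_k^2\|d\|_1^2\le\Big(\sum_l\frac{l^2}{W_l}\Big)\Big(\sum_lW_l\|d_l\|_1^2\Big)\le2k\cdot2W_k\,\mathrm{Res}.$$

This is the second inequality. ∎

### A.4. Proofs of Theorem 4 and Corollary 5

Let $\eta=\epsilon(k+1)/8$ and $R_t=\|\phi_t-\phi^\circ\|$. The bound on the rows gives $\|J_t^\top d_t\|\le\|d_t\|_1$, and Theorem 3 gives $\eta\|d_t\|_1^2\le\epsilon\,\mathrm{Res}_t$. Hence

$$R_{t+1}^2\le R_t^2-2\eta\langle d_t,g_t-g_t^\circ\rangle+\eta\epsilon\,\mathrm{Res}_t .$$

For any $a$, Young's inequality yields

$$|\langle d_t,a-g_t^\circ\rangle|\le\frac{\epsilon(k+1)}{32}\|d_t\|_1^2+\frac{2\operatorname{osc}(g_t^\circ-a)^2}{\epsilon(k+1)}.$$

The first term on the right is at most $\frac\epsilon4\mathrm{Res}_t$. Combine this with Theorem 3 and optimize over $a$ to obtain

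$$R_{t+1}^2\le R_t^2-2\eta\Big[\Delta_t(\hat z_t)+\frac\epsilon4\mathrm{Res}_t-E_t(g_t^\circ)\Big]. \tag{12}$$

Summing (12) proves Theorem 4. In Corollary 5(a) we have $E_t(g_t^\circ)=0$, so both claims follow from (12).

In (b), Taylor's formula gives $\operatorname{osc}(g_t^\circ-S_{\phi^\circ}(P_t))\le LR_t^2$. Therefore

$$E_t(g_t^\circ)\le\frac{2L^2R_t^4}{\epsilon(k+1)},\qquad R_{t+1}^2\le R_t^2+\tfrac12L^2R_t^4 .$$

By induction, $R_t^2\le R^2+2(t-1)L^2R^4\le2R^2$ for $t\le T$. The last sum in (5) is then at most $4R^2/(\epsilon(k+1))$. ∎

**The accelerated variant.** Inequality (11) remains true if the anchor $g$ changes with $l$. Use the current prediction as the anchor, and after forming $z_l$ update $\phi\leftarrow\phi-\frac{\epsilon l}2J^\top d_l$. The squared length of this step is at most $\epsilon^2W_lK_l$. Summing (11) with $a=S_{\phi^\circ}(P)$ shows that $\|\phi-\phi^\circ\|^2$ drops by at least $\epsilon W_k\Delta(\hat z)$ on each problem. This gives the bound stated in Section 4.3.

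### A.5. Proof of Proposition 6

Let $r=R/\sqrt T\le\epsilon$. Choose $h>0$ so that $\beta=\tanh(2h/\epsilon)$ satisfies $\beta^2=k/(k+1)$.

For a sign $\xi$, let $\nu$ be uniform on $\{\pm1\}$ and let $\mu$ be uniform on $\{-\xi r/2\pm h\}$. Then $g^*(y)=\xi ry$, and (8) applies. Round $t$ uses this problem with a sign $\xi_t$, translated by $t$.

The model has parameter $\phi\in\mathbb R^T$. On the problem centered at $t$, it predicts $\phi^{(t)}(y-t)$. The parameter $(\xi_tr)_t$ has norm $R$ and is exact in every round.

The generator chooses $\xi_t$ so that $v=\phi_t^{(t)}-\xi_tr$ has $|v|\ge r$. By symmetry, assume $v\ge r$. The map $v\mapsto v'$ in (8) is increasing and satisfies $0\le v'\le v$. Every $k$-step refinement therefore has an error parameter $\tilde v$ with

$$\tanh(\tilde v/\epsilon)\ge\beta^{2k}\tanh(r/\epsilon)\ge e^{-1}\tanh(1)\,r/\epsilon .$$

By (8), its gap is at least

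$$\frac\epsilon2\log\Big(1+\frac{0.078\,r^2}{\epsilon^2(k+1)}\Big)\ge\frac{r^2}{30\,\epsilon(k+1)}.$$

Summing over the $T$ rounds completes the proof. ∎

### A.6. Proof of Theorem 7

After a cutoff outside $\mathcal X^2$, we may assume that $c$ is smooth on $\mathbb T^2$. Normalize potentials by $g(y_0)=0$ for a fixed $y_0\in\mathcal X$. Let $H_0\subset H$ be the corresponding subspace, and put $Z_0g=g-g(y_0)$. The space $H$ is a Banach algebra. In Steps 1 and 2 we use its complexification.

**Step 1: local holomorphic solutions.** Let $\mathcal B$ be the space of complex sequences with finite norm $\sup_j|m_j|/j^2$. On $Q$, this norm induces the product topology. The set $\mathcal M=m(\mathcal P(\mathcal X)^2)$ is compact.

For $m\in\mathcal B$, define functionals $\mu_m,\nu_m$ that send $1$ to $1$, and send $e_j$ to $m_{2j-1}$ and $m_{2j}$ respectively. We have $\|e_j\|_H\asymp j^3$ and $\sum_jj^4j^{-6}<\infty$. So these functionals lie in $H^*$ and depend affinely and continuously on $m$. Define

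$$f(x)=-\epsilon\log\big\langle\nu_m,e^{(g-c(x,\cdot))/\epsilon}\big\rangle,\qquad\tau(m,g)(y)=-\epsilon\log\big\langle\mu_m,e^{(f-c(\cdot,y))/\epsilon}\big\rangle .$$

Fix $m^0\in\mathcal M$ and its potential $g^0$, which is smooth. Pairing against the smooth kernel $e^{-c/\epsilon}$ is a bounded bilinear map $H^*\times H\to H^{3N+1}$. At $(m^0,g^0)$, both logarithms are applied to strictly positive functions. Thus $\tau$ is holomorphic near this point, and its derivative $M$ in $g$ is compact on $H$.

The operator $M$ is real and strictly contracts $\operatorname{osc}$. So $I-Z_0M$ is injective on $H_0$, and it is invertible by the Fredholm alternative.

The holomorphic implicit function theorem now gives a bounded holomorphic solution $\Psi^0(m)$ of $g=Z_0\tau(m,g)$ on some ball $\|m-m^0\|_{\mathcal B}<r$. By local uniqueness, it is real for real $m$. For $m\in\mathcal M$ the equation has only one real solution, so $\Psi^0(m)$ is the optimal potential.

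**Step 2: gluing.** Consider the set

$$U=\{m\in Q:\ |m_j-m_j^0|<rj^2/2\ \text{ for all }j\}.$$

It constrains only finitely many coordinates. Write $\partial_A=\prod_{j\in A}\partial/\partial m_j$. Cauchy's estimate on polydiscs with radii $rj^2/4$ gives, on $U$,

$$\|\partial_A\Psi^0\|_H\le\sup\|\Psi^0\|_H\prod_{j\in A}\frac4{rj^2}.$$

Cover $\mathcal M$ by finitely many such sets $U_i$, with local solutions $\Psi^i$. Choose smooth cutoffs $\chi_i$, supported in $U_i$ and depending on finitely many coordinates, whose sum is $1$ on $\mathcal M$.

The function $\Psi=\sum_i\chi_i\Psi^i$ is continuous on $Q$ and satisfies $\Psi(m(P))=g_P^*$. Only finitely many of the mixed derivatives $\partial_A\chi_i$ are nonzero. Leibniz's rule therefore gives a constant $K$ with

$$\sup_Q\|\partial_A\Psi\|_H\le K\prod_{j\in A}\frac K{j^2}\qquad\text{for all finite }A.$$

**Step 3: the parameter.** Put $\phi_A^*(s)=c_0^{-1}\big(\prod_{j\in A}j\big)\,\partial_A\Psi(s,0)$, where the coordinates outside $A$ are set to zero. Then

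$$\|\phi^*\|^2\le c_0^{-2}K^2\prod_j\big(1+2K^2j^{-2}\big)<\infty .$$

By the fundamental theorem of calculus, the terms of (6) with $A\subset\{1,\dots,q\}$ sum to $\Psi(m_1,\dots,m_q,0,\dots)$. Letting $q\to\infty$ gives $S_{\phi^*}(P)=g_P^*$.

Corollary 5(a) now proves (a). It also gives

$$\sum_t\mathrm{Res}_t\le\frac{16R^2}{\epsilon^2(k+1)},\qquad\|\phi_t-\phi^*\|\le R. \tag{13}$$

**Step 4: proof of (b).** Let $F(\phi)=\int\|\nu_{S_\phi(P)}-\nu\|_1^2\,d\Lambda(P)$. The term $l=1$ in (4) gives $\|\nu_{g_t}-\nu\|_1^2\le2W_k\,\mathrm{Res}_t$. By (13) and the domination assumption, $\sum_t\mathbb E\,F(\phi_t)<\infty$. Hence $F(\phi_t)\to0$ almost surely.

Fix such a sample path. By (13), every subsequence of $(\phi_t)$ has a further subsequence that converges weakly to some $\bar\phi$. The range of $\Phi$ is norm-compact, so along this subsequence $S_{\phi_t}\to S_{\bar\phi}$ uniformly in $(P,y)$. Dominated convergence gives $F(\bar\phi)=0$.

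It follows that $\operatorname{Var}_\nu\big(S_{\bar\phi-\phi^*}(P)\big)=0$ for $\Lambda$-almost every $P$. This variance is continuous in $P$, and $\Lambda$ has full support, so it vanishes for every $P$.

If $\nu$ has support $\mathcal X$, the function $S_{\bar\phi-\phi^*}(P)$ is therefore constant on $\mathcal X$. Such pairs are dense, so the same holds for every $P$. Every subsequential limit is thus exact up to constants, which proves (b).

**Step 5: proof of (c).** By (13), some $t\le T$ satisfies

$$\sup_P\mathrm{Res}\le\frac{16R^2}{\gamma\epsilon^2(k+1)T}.$$

Since $\sum_lW_l/W_k=(k+2)/3$, Pinsker's inequality gives $\min_l\|\nu_{z_l}-\nu\|_1^2\le6\,\mathrm{Res}/(k+2)$. The claim follows from $\sqrt{96}<10$. ∎

**Continuous costs.** For continuous $c$, the normalized potentials are uniformly bounded and equicontinuous. By Arzelà–Ascoli and uniqueness, $(P,y)\mapsto g_P^*(y)$ is continuous.

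The model (6) contains every product of a polynomial in finitely many $m_j$ with a trigonometric polynomial in $y$. By Stone–Weierstrass, for each $\delta>0$ some $\phi^\circ$ satisfies $E(S_{\phi^\circ}(P))\le\delta$ for all $P$. Theorem 4 then gives $\limsup_T\frac1T\sum_{t\le T}\Delta_t(\hat z_t)\le\delta$. Since $\delta$ is arbitrary, the average tends to zero. ∎
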